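# The Price of Deletions for Logistic Regression and Width in Datastreams

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension $d$, an insertion-only streaming algorithm can approximate the extent of a point set in every direction by storing a constant number of points. With deletions, the known algorithms store all moments up to degree about $\log n$, which takes $(\log n)^{\Theta(d)}$ space. The relaxed logistic regression of Schwiegelshohn and Sohler inherits this cost. We prove that the cost is unavoidable. Let $k=\log n/\log\alpha$. Every one-pass algorithm that approximates the width within a factor $\alpha$ needs $k^{(d+1)/2-o(1)}$ bits, while moments achieve $O(k^{d+1}\log n)$. Bounds of the same form hold for sketching the relaxed logistic and perceptron losses, and for finding any separating hyperplane, even when the margin far exceeds the thickness of the classes. With $p$ passes, the width still needs $k^{\Omega(d/p^2)}$ bits. All lower bounds hold for arbitrary randomized algorithms.

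## 1 Introduction

Deciding linear separability in one pass takes linear space, even in the plane. Schwiegelshohn and Sohler [15] therefore proposed to judge a classifier against a perturbed input, in which each point may move by a $\gamma$ fraction of the spread of its class. They sketch the resulting logistic loss with $\tilde O(\epsilon^{-3}\log^2 n\cdot\gamma^{-d})$ memory under insertions, and with $\tilde O(\epsilon^{-3}\log^2 n\cdot(\log n/\gamma)^{d})$ memory under insertions and deletions.

In the first bound the dimension only affects a factor independent of $n$. In the second it appears in the exponent of $\log n$. This comes from the polynomial method of Andoni and Nguyen [3], which also underlies Chan's dynamic algorithm for $\epsilon$-kernels [8]. We ask whether some other method could handle deletions with $F(d)\log^{O(1)}n$ bits, for any function $F$. The answer is no, even for very coarse approximations and with several passes.

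The *extent* of a finite set $X\subset\mathbb R^d$ along $w$ is $D(w,X):=\max_{x,x'\in X}\langle w,x-x'\rangle$. For a labeled set $X=X^{+1}\uplus X^{-1}$, a hyperplane $(w,b)$ and a real number $\gamma$, let
$$L_\gamma(w,b):=\sum_{y=\pm1}\ \sum_{x\in X^y}\phi\big(-y(\langle w,x\rangle+b)+\gamma D(w,X^y)\big).$$
Here $\phi(u)=\ln(1+e^u)$ for logistic regression and $\phi(u)=\mathbb 1[u\ge0]$ for the perceptron loss, so $L_0$ is the ordinary loss. In [15] the spread is expressed by a mean squared distance whose square root lies between $D/2$ and $D$. We use the scale-free form above.

**Problem 1** ($\gamma$-relaxed Classification)**.** In the *sketching* version, a hyperplane is given after the stream, and the algorithm returns a number between $L_{-\gamma}/C$ and $C\cdot L_\gamma$. The factor $C\ge1$ is arbitrary but fixed in advance. In the *separation* version, some hyperplane is promised to have $\gamma$-relaxed perceptron loss $0$, and the algorithm returns any hyperplane that classifies $X$ correctly.

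Under the promise, the relaxed logistic loss has infimum $0$. So any algorithm for logistic regression that guarantees $L_0\le C\inf L_\gamma+1/2$ solves the separation version.

**Problem 2** ($\alpha$-Extent and $\alpha$-Width)**.** For *$\alpha$-extent*, a vector $w$ is given after the stream, and the algorithm returns a number between $D(w,X)$ and $\alpha D(w,X)$. For *$\alpha$-width*, it approximates $\min_{\|w\|=1}D(w,X)$ in the same sense.

Throughout, $n$ bounds both the number of updates and the integer coordinates. The dimension is fixed, and constants may depend on it. The parameter $k$ is assumed to lie between a large constant and $n^c$, for a small constant $c>0$. We prove the following.

**Theorem 1.** *Let $d\ge2$, $\alpha>1$ and $k=\ln n/\ln\alpha$. Every one-pass algorithm for $\alpha$-extent or $\alpha$-width in insertion/deletion streams uses $\Omega\big((k/\log k)^{(d+1)/2}\big)$ bits.*

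**Theorem 2.** *Let $\gamma>0$ and $k=\ln n/\ln(1+\gamma)$. In one pass over an insertion/deletion stream:*

*(a) For $d\ge2$ and $\gamma\le1/4$, sketching either $\gamma$-relaxed loss takes $\Omega\big((k/\log k)^{(d+1)/2}\big)$ bits.*

*(b) For $d\ge3$, $\gamma$-relaxed separation takes $\Omega\big((k/\log k)^{d/2}\big)$ bits.*

**Theorem 3.** *Let $r=2p-1$, $d\ge2r$, $\alpha\ge2$ and $k=\ln n/\ln\alpha$. Every $p$-pass algorithm for $\alpha$-extent or $\alpha$-width in insertion/deletion streams uses*
$$\Omega\Big(\big(k^{1/r}/\log k\big)^{(d+1)/(2r)}\Big)=k^{(d+1)/(2r^2)-o(1)}$$
*bits. The same holds, with $k=\ln n$, for sketching either relaxed loss with $\gamma\le1/4$.*

Theorem 2(a) shows that the factor $(\log n/\gamma)^d$ in [15] is optimal up to a factor of two in the exponent. The polynomial method solves extent, width and separation with $O(k^{d+1}\log n)$ bits (Section 5). For constant $\alpha$ and $\gamma$, the one-pass complexity of these problems is therefore $(\log n)^{\Theta(d)}$.

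The bounds also cover large $\alpha$. For any fixed $\epsilon>0$, an algorithm with $F(d)\log^{O(1)}n$ bits needs $\Omega(\sqrt d)$ passes to approximate the width even within a factor $\exp(\log^{1-\epsilon}n)$. Without deletions, one pass and $F(d)\log n$ bits give a factor $1.01$ [7].

### Related Work

**Classification for Data Streams.** Much of the work after [15] restricts the data instead of perturbing it. Munteanu, Schwiegelshohn, Sohler and Woodruff [13] bound coreset sizes in terms of a complexity measure $\mu$, and this approach extends to turnstile streams [12]. The measure is infinite for separable data, so those results do not cover our instances. Çekirge, Gay and Woodruff [6] derive one-pass lower bounds of the form $(1/\epsilon)^{\Omega(d)}$ for support vector machines from the indexing problem.

**Extent Problems.** Kernels for the extent were introduced by Agarwal, Har-Peled and Varadarajan [1]. A kernel answers extent queries, so Theorems 1 and 3 apply to computing one. For insertion-only streams in high dimension, see [2, 17]. In fixed dimension and at constant accuracy, we know of no earlier lower bound for these problems in which the exponent of $\log n$ grows with $d$.

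**Lower Bounds with Deletions.** The closest work concerns the diameter. Khanna, Padaki, Singal and Waingarten [11] proved a polynomial lower bound for general metrics, and Padaki, Singal and Waingarten [14] proved one for high-dimensional Euclidean space. Giliberti and Hajiaghayi [10] obtained a Euclidean bound for streams of linear length.

We take from [10] the game in which Bob deletes everything outside a region and one target point, together with the submodular entropy function of Lemma 1. Entropy arguments of this kind are also used in index coding [5]. The Euclidean diameter bounds need a growing dimension, since in fixed dimension one can snap the points to a grid at every scale. Our new ingredient is Lemma 3, which works across many scales and whose error does not grow with their number. Section 4 combines it with information-theoretic round elimination in the style of [16].

## 2 Preliminaries

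A stream consists of at most $n$ insertions and deletions of points of $\{-n,\dots,n\}^d$. A point is inserted only when absent and deleted only when present. An algorithm keeps $s$ bits between updates, has free access to a random string, and must succeed with probability $2/3$ on each stream and query. Queries are revealed after the last pass. We do not charge for computation.

We write $\|\cdot\|$ for the Euclidean norm, and $\mathbb H$ and $\mathbb I$ for entropy and mutual information in bits.

**Definition 1** (Rank Function)**.** A *rank function bounded by $s$* on a finite set $U$ is a monotone submodular function $f:2^U\to[0,s]$ with $f(\emptyset)=0$. We write $f(A\mid B):=f(A\cup B)-f(B)$. For a set $A$ not contained in $U$, $f(A)$ means $f(A\cap U)$.

The quantity $f(A\mid B)$ is nonnegative, increasing and subadditive in $A$, and decreasing in $B$. Since $f(A\cup B\mid C)=f(A\mid B\cup C)+f(B\mid C)$, we have
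$$f(A\mid C)\le f(A\mid B)+f(B\mid C).\tag{1}$$
If $K\subseteq K'$ and $P_1,\dots,P_m$ partition $K'\setminus K$, then adding the parts to $K$ one at a time gives
$$\sum_{h=1}^m f(P_h\mid K'\setminus P_h)\le f(K')-f(K).\tag{2}$$

**Lemma 1** (see [10])**.** *Let the random variables $Z$ and $\xi_u$, $u\in U$, be independent, with each $\xi_u$ taking finitely many values. Let $M$ be an $s$-bit function of them. Then $f(A):=\mathbb H(M\mid \xi_{U\setminus A},Z)$ is a rank function bounded by $s$, and for disjoint $W,S\subseteq U$,*
$$f(W\mid S)=\mathbb I\big(M;\xi_W\mid \xi_{U\setminus(S\cup W)},Z\big).$$

*Proof.* Only submodularity is not immediate. For $u\notin A$, independence gives
$$f(\{u\}\mid A)=\mathbb H(\xi_u)-\mathbb H(\xi_u\mid M,Z,\xi_{U\setminus(A\cup\{u\})}).$$
Enlarging $A$ removes conditioning, so this value cannot increase. □

The next lemma transfers bounds from extent to width. *Stretching* a subset of $\{-\Delta,\dots,\Delta\}^d$ means multiplying its first $d-1$ coordinates by $\Gamma:=(2d\Delta)^{d+3}$.

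**Lemma 2.** *Let $X\subseteq\{-\Delta,\dots,\Delta\}^d$, and suppose that its projection $X'$ to the first $d-1$ coordinates affinely spans $\mathbb R^{d-1}$. The width of the stretched set is at most $D(w,X)$ for every $w$ with $w_d=1$. If two points of $X$ differ only in the last coordinate, by $Y\ge1$, then this width is at least $Y-1$.*

*Proof.* In the stretched coordinates, the functional $w$ still has norm at least $1$. This gives the first claim.

Now let $(v,\theta)$ be a unit vector along which the stretched set has extent $E$. The two given points show $|\theta|\le E/Y$. Hence $\Gamma D(v,X')\le E+2\Delta|\theta|\le3\Delta E$. Cramer's rule, applied to $d-1$ independent integer difference vectors of $X'$, gives $\|v\|\le(2d\Delta)^dD(v,X')$. As $Y\le2\Delta$, we get $\|v\|\le E/Y^2$. So $1\le E/Y+E/Y^2$, which implies $E\ge Y-1$. □

## 3 Lower Bounds for a Single Pass

We show that unknown points in a thin slab hide a point far above the slab. Consider a paraboloid cut into $m$ pieces. By (2), a small memory says little about a typical piece if the other pieces are unknown. A suitable shear makes any chosen piece the highest one. Hence a box of random slope hides a slightly higher box with a smaller base. We repeat this step at every scale of a Cantor set, until the base is a single point.

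Fix integers $q\ge2$ and $T\ge1$, and put
$$\Lambda=4dq,\qquad \delta=\Lambda^{-2},\qquad N=\Lambda^T,\qquad R=(1+\delta)^T\le N.$$
Define
$$\mathcal C:=\Big\{\sum_{j=1}^T\Lambda^{j-1}c_j\ :\ c_j\in\{0,\dots,q-1\}^{d-1}\Big\}\subset\mathbb Z^{d-1}.$$
For $x_0\in\mathcal C$, the *block* $B_j(x_0)$ consists of the points of $\mathcal C$ that share the digits $c_{j+1},\dots,c_T$ with $x_0$. Thus $B_0(x_0)=\{x_0\}$ and $B_T(x_0)=\mathcal C$. A block of index $j\ge1$ splits into $m:=q^{d-1}$ equally large blocks of index $j-1$.

The digits $c_1,\dots,c_j$ contribute between $0$ and $(q-1)\frac{\Lambda^j-1}{\Lambda-1}\le\frac{\Lambda^j}{4d}$ to each coordinate. This gives the following.

**Fact 1.** If $x\in B_j(x_0)$, then $\|x-x_0\|\le\Lambda^j/4$. If also $x\notin B_{j-1}(x_0)$, then $\|x-x_0\|\ge\frac34\Lambda^{j-1}$.

**Definition 2** (Random Slab)**.** Choose independently and uniformly
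$$x_0\in\mathcal C,\qquad \ln H\in[3\ln N,6\ln N],\qquad (a,b)\in[-N^9,N^9]^{d-1}\times[-N^9,N^9].$$
The *level* of a point $(x,z)\in\mathcal C\times\mathbb R$ is $t(x,z):=z-\langle a,x\rangle-b$. For $0\le j\le T$, let $H_j:=(1+\delta)^{T-j}H$ and
$$V_j:=\{(x,z): x\in B_j(x_0),\ 0\le t(x,z)\le H_j\}.$$

So $V_T$ is a slab of height $H$ over all of $\mathcal C$, and $V_0$ is a column of height $RH\le N^7$ over $x_0$. Every point over $\mathcal C$ with level in $[-1,RH]$ has $|z|\le N^{11}$.

**Lemma 3.** *Let $f$ be a rank function bounded by $s$ on a finite subset of $\mathcal C\times\mathbb R$, fixed before the slab is drawn. For all $0\le j\le j'\le T$,*
$$\mathbb E\,f(V_j\mid V_{j'})\le 2^d s/q^{d+1}.$$

*Proof.* By (1), it suffices to bound $\sum_{j=1}^T\mathbb E\,f(V_{j-1}\mid V_j)$. Let $I:=\Lambda^2/4$.

*Step 1: a fixed paraboloid.* Fix $\pi=(\lambda,a',b')$ with $\lambda>0$. Let $P(x):=\langle a',x\rangle+b'-\lambda\|x\|^2$ and $\eta_j:=\lambda\Lambda^{2j-2}/2$. For $1\le j\le T$ and $1\le i\le I+1$, define
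$$K_{j,i}:=\{(x,z):x\in B_j(x_0),\ 0\le z-P(x)\le i\eta_j\}.$$
Since $(I+1)\eta_j\le\eta_{j+1}$, these sets form a single chain
$$K_{1,1}\subseteq\dots\subseteq K_{1,I+1}\subseteq K_{2,1}\subseteq\dots\subseteq K_{T,I+1}.$$
For $i\le I$, let $O_{j,i}$ be the part of $K_{j,i+1}\setminus K_{j,i}$ that lies over $B_{j-1}(x_0)$, and put
$$e_{j,i}(\pi,x_0):=f(O_{j,i}\mid K_{j,i+1}\setminus O_{j,i}).$$
Condition on $B_j(x_0)$. Then $K_{j,i}$ and $K_{j,i+1}$ are fixed, and $O_{j,i}$ is a uniformly random part of a partition of their difference into $m$ parts. By (2),
$$\mathbb E_{x_0}e_{j,i}\le\tfrac1m\,\mathbb E_{x_0}\big[f(K_{j,i+1})-f(K_{j,i})\big].$$
Summing along the chain gives, for every $\pi$,
$$\sum_{j=1}^T\sum_{i=1}^I\mathbb E_{x_0}\,e_{j,i}(\pi,x_0)\le s/m.\tag{3}$$

*Step 2: fitting a paraboloid to the slab.* Given the slab and indices $1\le j\le T$ and $1\le i\le I$, define $\pi_{j,i}$ by
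$$\lambda=4H_j\Lambda^{-2j},\qquad P(x)=\langle a,x\rangle+b+H_j-i\eta_j-\lambda\|x-x_0\|^2.$$
Then $\eta_j=2\delta H_j$. We claim that
$$f(V_{j-1}\mid V_j)\le e_{j,i}(\pi_{j,i},x_0).\tag{4}$$
Write $\sigma(x):=\lambda\|x-x_0\|^2$. Over $B_j(x_0)$, the set $K_{j,i+1}$ is given by $H_j-i\eta_j\le t+\sigma\le H_j+\eta_j$. Its subset $K_{j,i}$ is cut out by $t+\sigma\le H_j$. By Fact 1,
$$\sigma\le\tfrac18\eta_j\ \text{ on }B_{j-1}(x_0),\qquad \tfrac98\eta_j\le\sigma\le\tfrac18\Lambda^2\eta_j\ \text{ on }B_j(x_0)\setminus B_{j-1}(x_0).$$

A point of $V_{j-1}\setminus V_j$ lies over $B_{j-1}(x_0)$ and has $H_j<t\le H_j+\eta_j/2$. It therefore belongs to $O_{j,i}$.

Next, take a point of $K_{j,i+1}\setminus O_{j,i}$. If it lies over $B_{j-1}(x_0)$, it belongs to $K_{j,i}$, so $t\le H_j$. Otherwise $\sigma>\eta_j$, and again $t\le H_j$. In both cases
$$t\ge H_j-I\eta_j-\tfrac18\Lambda^2\eta_j=H_j/4>0.$$

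We have shown $V_{j-1}\setminus V_j\subseteq O_{j,i}$ and $K_{j,i+1}\setminus O_{j,i}\subseteq V_j$, which proves (4).

*Step 3: changing the measure.* The paraboloid $\pi_{j,i}$ depends on $x_0$, $j$ and $i$, whereas (3) concerns a fixed one. We dominate all of these distributions by a single distribution.

The difference $\ln\lambda-\ln H$ depends only on $j$, and varies by at most $3\ln N$ as $j$ varies. So there is one interval $J$ of length $6\ln N$ such that, for every $j$, $\ln\lambda$ is uniform on a subinterval of $J$ of half its length. Further,
$$a'=a+2\lambda x_0,\qquad b'=b+H_j-i\eta_j-\lambda\|x_0\|^2.$$
Since $\lambda\le H_j\le N^7$ and $\|x_0\|\le N/4$, each coordinate is shifted by at most $N^9$. Given $x_0$ and $H$, the pair $(a',b')$ is thus uniform on a translate of $[-N^9,N^9]^d$ inside $[-2N^9,2N^9]^d$.

Let $\nu$ be the distribution of $\pi$ under which $(\ln\lambda,a',b')$ is uniform on $J\times[-2N^9,2N^9]^d$. For all $x_0,j,i$, the law of $\pi_{j,i}$ given $x_0$ has density at most $2^{d+1}$ with respect to $\nu$. We average (4) over $i$, and then use $e_{j,i}\ge0$ and (3):
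$$\sum_j\mathbb E\,f(V_{j-1}\mid V_j)\le\frac{2^{d+1}}{I}\,\mathbb E_{\pi\sim\nu}\sum_{j,i}\mathbb E_{x_0}e_{j,i}(\pi,x_0)\le\frac{2^{d+1}s}{Im}.$$
Finally, $Im=4d^2q^{d+1}$. □

**Choice of parameters.** Given $\alpha$ and $k=\ln n/\ln\alpha$, take
$$q=\big\lfloor c'\sqrt{k/\ln k}\big\rfloor,\qquad T=1+\lceil4\Lambda^2\ln\alpha\rceil,$$
where $c'>0$ is a small constant. Then $R\ge\alpha^2(1+\delta)$ and $\delta H\ge8$, so
$$RH\ge\alpha^2(H+8).\tag{5}$$
Also $\ln N\le2\ln k+64d^2c'^2\ln n$. All streams below have length and coordinates $N^{O(1)}$. This is at most $n$ when $c$ and $c'$ are small enough.

*Proof of Theorem 1.* Let $U=\mathcal C\times\{-N^{11},\dots,N^{11}\}$. Alice draws independent fair bits $\xi_u$ and inserts the points $u\in U$ with $\xi_u=1$. Let $M$ be the resulting memory, $Z$ the random string of the algorithm, and $f$ the rank function of Lemma 1.

Fix a slab as in Definition 2. Let $y\in U\cap V_0$ be the point over $x_0$ with level in $(RH-1,RH]$. By (5), $y\notin V_T$. Bob is given the slab, $M$, $Z$, and all bits outside $V_T\cup\{y\}$. He continues the stream so that, outside $V_T\cup\{y\}$, exactly the points with level in $[-1,0)$ are present. There is one such point over every $x\in\mathcal C$.

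Let $X$ be the final set and $w=(-a,1)$. If $\xi_y=0$, then $D(w,X)\le H+1$. If $\xi_y=1$, then $X$ contains two points over $x_0$ whose last coordinates differ by more than $RH-1$. By (5), $RH-2>\alpha(H+1)$, so an $\alpha$-approximation of $D(w,X)$ determines $\xi_y$. By Lemma 2, so does an $\alpha$-approximation of the width, if both players stretch their points.

Thus Bob recovers $\xi_y$ with probability $2/3$. Lemma 1 and Fano's inequality give
$$f(V_0\mid V_T)\ge f(\{y\}\mid V_T)\ge1-h_2(1/3)>0.08,$$
where $h_2$ is the binary entropy. This holds for every slab, so Lemma 3 yields $s\ge0.08\cdot2^{-d}q^{d+1}$. □

*Proof of Theorem 2.* (a) Use the same stream with $\alpha=(1+\gamma)/(1-\gamma)$, which changes $k$ only by a constant factor. Label every point $-1$. By (5), there is a number $\theta$ with
$$H+\gamma(H+1)<\theta<RH-1-\gamma(RH+1).$$
Bob queries a large positive multiple of the affine function $t-\theta$.

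If $\xi_y=0$, all levels lie in $[-1,H]$. Then $L_\gamma$ is $0$ for the perceptron loss and arbitrarily small for the logistic loss. If $\xi_y=1$, all levels lie in $[-1,RH]$, and $y$ alone contributes at least $\ln2$ to $L_{-\gamma}$. So Bob recovers $\xi_y$, and we conclude as before.

(b) Put $\alpha=1+\gamma$ and use the construction in dimension $d-1$, so that $\mathcal C\subset\mathbb Z^{d-2}$. Let $U=\mathcal C\times\{-N^{11},\dots,N^{11}\}^2$. Alice inserts a uniformly random subset of $U$ with label $+1$, which defines $f$ as before.

Draw $x_0$, $H$ and two independent pairs $(a_1,b_1)$, $(a_2,b_2)$. They define levels $t_1,t_2$ for the last two coordinates $z_1,z_2$. Let $S:=\{0\le t_1\le H,\ 0\le t_2\le H\}$. Let $y_1\in U$ be the point over $x_0$ with $t_1\in(RH-1,RH]$ and $t_2\in(H-1,H]$, and define $y_2$ symmetrically.

Bob is given the bits outside $S\cup\{y_1,y_2\}$ and deletes all points there. He then inserts $(y_1+y_2)/2$ with label $-1$. Doubling all coordinates makes this point integral.

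Suppose that $y_1$ is present and $y_2$ is not. Then all positive points have $t_2\in[0,H]$. By (5), the single negative point has $t_2>(RH+H)/2-1>(1+\gamma)H$, so the promise holds. Any correct hyperplane classifies $y_1$ as positive and the midpoint as negative, and hence $y_2$ as negative. The opposite case is symmetric.

So whenever $\xi_{y_1}\ne\xi_{y_2}$, Bob learns both bits with probability $2/3$. Conditioning on $\xi_{y_1}\oplus\xi_{y_2}$ and applying Fano's inequality gives
$$0.04\le f(\{y_1,y_2\}\mid S)\le f(\{y_1\}\mid S)+f(\{y_2\}\mid S).$$

For an affine function $\psi$, let $f_\psi$ be the restriction of $f$ to the points with $z_2=\lfloor\psi(x)\rfloor$, viewed as a rank function on pairs $(x,z_1)$. For $\psi(x)=\langle a_2,x\rangle+b_2+H$ we have $f(\{y_1\}\mid S)\le f_\psi(V_0\mid V_T)$, where $V_0$ and $V_T$ are defined by $t_1$.

Given $(x_0,H,a_1,b_1)$, the coefficients of this $\psi$ have density at most $2$ with respect to the uniform distribution on $[-N^9,N^9]^{d-2}\times[-2N^9,2N^9]$. Lemma 3 applies to every fixed $\psi$. Therefore $\mathbb E f(\{y_1\}\mid S)\le2^ds/q^d$. The same holds for $y_2$, and so $s=\Omega(q^d)$. □

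## 4 Lower Bounds for Multiple Passes

A second pass defeats the instance above, because a sample from the first pass reveals the slab. We therefore replace the hidden point by a whole hidden instance. This requires slabs that are thin in several coordinates.

Let $e:=\lfloor d/r\rfloor\ge2$. In this section we use the construction of Section 3 in dimension $e$, so $\mathcal C\subset\mathbb Z^{e-1}$ and $\Lambda=4eq$. Let $T=\rho T'$ for integers $\rho,T'\ge1$, and put $R':=(1+\delta)^{T'}$.

On $\mathcal C\times\mathbb R^\rho$, draw one point $x_0$. For each coordinate $z_h$, $1\le h\le\rho$, draw independent parameters $(H,a,b)$ as in Definition 2. Let $t_h$ be the corresponding level, and let $\tau_h$ be the corresponding height $H_{hT'}$. Write $\omega$ for all of these random choices, and define
$$S:=\{0\le t_h\le\tau_h\text{ for all }h\},\qquad \Phi:=\{x=x_0,\ 0\le t_h\le R'\tau_h\text{ for all }h\}.$$

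**Lemma 4.** *Every fixed rank function bounded by $s$ on a finite subset of $\mathcal C\times\mathbb R^\rho$ satisfies $\mathbb E_\omega f(\Phi\mid S)\le\rho\,2^es/q^{e+1}$.*

*Proof.* Let $\Phi_h$ be the set of points over $B_{hT'}(x_0)$ with $t_l\in[0,\tau_l]$ for $l\le h$ and $t_l\in[0,R'\tau_l]$ for $l>h$. Then $\Phi_0=\Phi$ and $\Phi_\rho=S$.

Fix $h$ and the parameters of all other coordinates. The sets $\Phi_{h-1}$ and $\Phi_h$ impose the same conditions on the levels $t_l$ with $l\ne h$, and these conditions do not involve $x_0$. For $A\subseteq\mathcal C\times\mathbb R$, let $f'(A)$ be the value of $f$ on the points that satisfy these conditions and have $(x,z_h)\in A$. Then $f'$ is a rank function bounded by $s$, and
$$f(\Phi_{h-1}\mid\Phi_h)=f'(V_{(h-1)T'}\mid V_{hT'}).$$
Apply Lemma 3 and sum over $h$ using (1). □

**The games.** Let $G:=\lceil8\alpha(r+1)\rceil$ and $\varepsilon:=1/(100r^2)$. For $0\le i\le r$, game $i$ has a universe $U_i\subseteq\{0,\dots,n_i\}^{1+ie}$ whose points have first coordinate $1$.

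A random instance consists of a fair bit $\beta$, a linear functional $g_i$ with $\|g_i\|_1\le n_i$, and inputs $\mu^A\ge\mu^B$ in $\{0,\dots,Q_i-1\}^{U_i}$ for Alice and Bob. A point $u$ *survives* if $\mu^A_u>\mu^B_u$. The players exchange $i$ alternating messages of $s$ bits, the last of which goes to Bob. He is then told $g_i$ and guesses $\beta$. The construction maintains two properties.

(P1) Some point $y$ survives if and only if $\beta=1$, and $|g_i(y)-G|\le i$. All other surviving points have $|g_i|\le i$.

(P2) Each of $\mu^A$ and $\mu^B$ is within total variation distance $(i+1)\varepsilon$ of uniform.

In game $0$, let $U_0=\{1\}$, $n_0=G$, $g_0(u)=Gu$ and $Q_0=1/\varepsilon$. Bob's input is uniform on $\{0,\dots,Q_0-2\}$ and independent of $\beta$, and $\mu^A=\mu^B+\beta$. Both properties hold, and Bob succeeds with probability $1/2$.

For game $i\ge1$, use the construction above with $\rho=1+(i-1)e$ and $T'=\lceil6\Lambda^2\ln n_{i-1}\rceil$, so that $R'\ge n_{i-1}^2+1$. The universe $U_i$ is $\mathcal C\times\{-N^{11},\dots,N^{11}\}^\rho$, where the point $(x,z)$ is recorded as $(1,x,z+N^{11}\mathbf 1)$. In these coordinates all entries are nonnegative and the levels are linear functionals. Put $n_i=N^{12}$.

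Draw $\omega$ and, independently, an instance of game $i-1$. Let $\sigma_h:=n_{i-1}\tau_h$. Map $u\in U_{i-1}$ to the point of $U_i$ over $x_0$ with $t_h\in[\sigma_hu_h,\sigma_hu_h+1)$ for all $h$. This map is injective, and its image $W$ lies in $\Phi\setminus S$. Define
$$g_i:=g_{i-1}(t_1/\sigma_1,\dots,t_\rho/\sigma_\rho).$$
Then $\|g_i\|_1\le n_i$ and $|g_i|\le1$ on $S$. At the image of $u$, the value of $g_i$ differs from $g_{i-1}(u)$ by at most $1$.

Let $L:=2|U_i|/\varepsilon$ and $Q_i:=(L+2)Q_{i-1}$. Draw $v$ uniformly from $\{1,\dots,L\}^{U_i}$. The player who speaks first receives $Q_{i-1}v+\xi$. The other player receives $Q_{i-1}(v\pm\mathbf 1_S)+\zeta$, with the sign chosen so that Alice's entries on $S$ are the larger ones. The vectors $\xi,\zeta\in\{0,\dots,Q_{i-1}-1\}^{U_i}$ are chosen as follows.

- On $W$, they are the respective players' inputs in game $i-1$.
- On $S$, they are uniform and independent.
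- Elsewhere, they are uniform and equal.

The surviving points are those of $S$ and the images of the survivors of game $i-1$. This gives (P1). Given $\omega$, each player's input is within distance $i\varepsilon+2|U_i|/L$ of uniform, which gives (P2).

**Lemma 5.** *Let $\iota:=d\,2^es/q^{e+1}$. Every protocol for game $i$ succeeds with probability at most $1/2+i(\sqrt\iota+r\varepsilon)$.*

*Proof.* We use induction on $i$. Take a protocol for game $i\ge1$, which we may assume to be deterministic. Its first message $M$ is a function of $(v,\xi)$.

Consider first the *ideal* experiment in which $\xi$ is exactly uniform and independent of $(v,\omega)$. Index $\xi_W$ by $U_{i-1}$, and let
$$\Pi:=(v,\ \omega,\ \xi_{U_i\setminus(S\cup W)},\ M).$$
The first three components are independent of $\xi_W$. Hence Lemma 1 with $Z=v$ and Lemma 4 give $\mathbb I(\Pi;\xi_W)=\mathbb E_\omega f(W\mid S)\le\iota$. By Pinsker's inequality, the total variation distance between the law of $\Pi$ given $\xi_W$ and the law of $\Pi$ is at most $\sqrt\iota$ on average over uniform $\xi_W$. By (P2), the average is at most $\sqrt\iota+r\varepsilon$ when $\xi_W$ comes from game $i-1$.

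Given an instance of game $i-1$, the players now proceed as follows. They draw $\Pi$ publicly from its ideal law and place their inputs on $W$. The first speaker of game $i$ draws $\xi_S$ from its ideal law given $(\Pi,\xi_W)$, or arbitrarily if that law is undefined. The other player draws $\zeta_S$ uniformly. They then run the protocol from its second message on. At the end, Bob computes $g_i$ from $g_{i-1}$ and $\omega$.

In the true game $i$, conditioned on the whole embedded instance, the pair $(\Pi,\xi_S)$ follows its ideal law given $\xi_W$. The simulation differs only in drawing $\Pi$ without this conditioning. It therefore loses at most $\sqrt\iota+r\varepsilon$ in success probability, and it uses $i-1$ messages. □

*Proof of Theorem 3.* We turn game $r$ into a stream. Drop the constant first coordinate of $U_r$, which leaves $re\le d$ coordinates. For $1\le j<Q_r$, the $j$th *copy* of a point is obtained by replacing its last coordinate $z$ by $Q_rz+j$. Alice inserts copies $1,\dots,\mu^A_u$ of each point $u$, and Bob deletes copies $1,\dots,\mu^B_u$. To reach dimension $d$, they replace each point by its product with $\{0,1\}^{d-re}$, placed in leading coordinates. A $p$-pass algorithm then yields a protocol with $r=2p-1$ messages.

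Let $c_r$ be the last coefficient of $g_r$. It equals $G$ divided by one factor $\sigma_\rho$ from each game, so $0<c_r\le1$. Evaluate $g_r$ on copies by substituting $z+j/Q_r$ for $z$. This defines an affine function $g$ that differs from $g_r$ by less than $1$. By (P1), the final set has $|g|\le r+1$, except on the copies of $y$, where $|g-G|\le r+1$.

In game $1$, the point $y$ and any point of $S$ over $x_0$ differ only in the last coordinate. The embeddings act coordinatewise and preserve this. So if $\beta=1$, the final set contains two points that differ only in the last coordinate and whose values of $g$ differ by at least $G-2r-2$. If $\beta=0$, the extent along $g$ is at most $2r+2$. Since $G-2r-3>\alpha(2r+2)$, an $\alpha$-extent query determines $\beta$.

For the width, the players stretch their points, and we apply Lemma 2 to the linear part of $(Q_r/c_r)g$. The spanning condition holds because all of the outermost slab survives. For the relaxed losses, take $\alpha=2$, label all points $-1$, and query a large multiple of $g-G/2$, as in Theorem 2(a).

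In each case Bob succeeds with probability $2/3$. Lemma 5 then forces $\iota=\Omega(1)$, that is, $s=\Omega(q^{e+1})$.

It remains to choose $q$. We have $\ln n_0=O(\ln\alpha)$ and $\ln n_i=O(q^2\log q)\cdot\ln n_{i-1}$. The stream has length and coordinates $n_r^{O(1)}$. This is at most $n$ for some $q$ with $q^2=\Omega(k^{1/r}/\log k)$. The theorem follows from $e+1\ge(d+1)/r$. □

## 5 Streaming Algorithms from Moments

For comparison, we record what the polynomial method of [3, 8] gives in our parameters. The idea is theirs.

**Proposition 1.** *Let $\alpha=1+\gamma$ and $k=\ln n/\ln\alpha$. There is a deterministic one-pass algorithm with $O(k^{d+1}\log n)$ bits for $\alpha$-extent, $\alpha$-width and $\gamma$-relaxed separation.*

*Proof.* Let $\kappa$ be the least even integer with $\kappa\ge3k$, and put $\theta=n^{1/\kappa}$, so that $\theta^3\le\alpha$. Maintain the sum over $X$ of every monomial of degree at most $\kappa$. These are $O(k^d)$ integers of $O(k\log n)$ bits each. They determine
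$$\tilde D(w):=\Big(\sum_{x,x'\in X}\langle w,x-x'\rangle^\kappa\Big)^{1/\kappa}\in\big[D(w,X),\ \theta^2D(w,X)\big],$$
which solves extent and width.

Let $o$ be the mean of $\langle w,x\rangle$ over $X$, minus $\tilde D(w)$. Then $0\le\langle w,x\rangle-o\le(1+\theta^2)D(w,X)$ on $X$. The moments also determine
$$\tilde h(w,X):=o+\Big(\sum_{x\in X}(\langle w,x\rangle-o)^\kappa\Big)^{1/\kappa}.$$
This is at least $\max_{x\in X}\langle w,x\rangle$, and exceeds it by at most $(\theta-1)(1+\theta^2)D(w,X)\le\gamma D(w,X)$.

For separation, keep the moments of each class. We may assume that both classes are nonempty. Under the promise, some $w$ satisfies $\tilde h(w,X^{-1})<-\tilde h(-w,X^{+1})$. Any such $w$, with a threshold between the two numbers, separates the classes. □

## 6 Conclusion and Discussion

Perturbing the input makes classification possible in small space, but it does not make deletions cheap. In fixed dimension, deletions raise the one-pass complexity of extent, width and relaxed separation from $O(\log n)$ to $(\log n)^{\Theta(d)}$. The gap between the two algorithms of [15] is thus inherent in the problem.

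Two quantitative questions remain open. First, for constant $\alpha$ we have located the exponent of $\log n$ for the width only between $(d+1)/2$ and $d+2$.

Second, we do not know exactly how many passes remove $d$ from the exponent. Theorem 3 shows that $\Omega(\sqrt d)$ are necessary, and standard tools show that $d+2$ suffice. One builds the greedy simplex of [4] with one vertex per pass, by sampling [9] from each dyadic range of distances to the current affine hull. A last pass counts the points in the cells of a grid aligned with that simplex.
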